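\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}

\title{How fast can the variation of the posterior variance decay?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard deviation $\Delta u_n^2$ of the posterior variance under the prior predictive measures how well the precision of an experiment with $n$ observations can be foreseen. We ask how small it can be without being zero. For smooth models with a single parameter we prove that, apart from two conjugate exceptions, the posterior variance fluctuates on one of exactly five scales: $n^{-1}$, $n^{-3/2}$, $n^{-2}$, $n^{-3}$ or $n^{-4}$. Moreover, $\Delta u_n^2$ either vanishes for every $n$ or is at least of order $n^{-4}$. This gap is sharp, an extremal model being a compound Poisson distribution with gamma jumps of shape $2/\sqrt3$. For one out of $d$ normal means the scales are exactly $n^{-2},n^{-3},\ldots,n^{-2d}$. We derive the consequences for the sample size criterion of Martin and Elster, whose phase transition is absent on the scale $n^{-3/2}$.
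\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sample size determination (SSD) has to promise a precision before the data that determine this precision exist. Let $\xx_n=(x_1,\ldots,x_n)$ be independent draws from $p(x|\theta)$, let $\pi(\theta)$ be a prior, and measure the precision by the posterior variance
\begin{align*}
u_n^2=\Var_{\theta\sim\pi(\theta|\xx_n)}(\theta)\,.
\end{align*}
At the planning stage $u_n^2$ is a random variable. Its mean and standard deviation under the prior predictive $m(\xx_n)=\int p(\xx_n|\theta)\pi(\theta)\dd\theta$ are denoted by $\overline{u_n^2}$ and $\Delta u_n^2$. Martin and Elster \cite{ME} propose to choose the smallest $n=n_\eps$ with
\begin{align}
\label{eq:VPVC}
\overline{u_n^2}+k\,\Delta u_n^2<\eps^2\,,
\end{align}
which they call the \emph{variation of the posterior variance criterion} (VPVC). For $k=0$ this is the average posterior variance criterion, whose sample size we denote by $\widetilde n_\eps$. Under their assumptions $\Delta u_n^2$ is of order $n^{-1}$. The margin $k\,\Delta u_n^2$ then enlarges the sample by a constant factor, and its success undergoes a phase transition at a threshold $k_\ast$.

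These results require that the Fisher information is not constant. That excludes all location parameters and all logarithms of scale parameters, and every one-parameter model has a parametrization that is excluded. In such cases $\Delta u_n^2$ can be much smaller. For a normal mean with a normal prior it is even zero. One might therefore expect that, by tuning the model and the prior, any rate of decay can be reached.

We show that this is not so. For smooth models with a single parameter,
\begin{align}
\label{eq:gap}
\text{either}\quad \Delta u_n^2=0\ \text{ for all }n\qquad\text{or}\qquad \liminf_{n\to\infty}n^4\,\Delta u_n^2>0\,,
\end{align}
and there is a model for which $n^4\Delta u_n^2$ has a finite, positive limit. The fluctuations of $u_n^2$ can only have the exponents $1,\frac32,2,3,4$, and we give explicit conditions for each of them. Nuisance parameters widen the range. For one out of $d$ normal means the sharp exponent in \eqref{eq:gap} is $2d$.

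Several ingredients are classical. Expansions of posterior moments to any order go back to Johnson \cite{Johnson}, and Clarke and Yuan \cite{CY} use them for SSD. The exponent $\frac32$ reflects the result of Efron and Hinkley \cite{EH} that the observed information fluctuates according to Efron's statistical curvature, which vanishes exactly for exponential families \cite{Efron}. The two models with $\Delta u_n^2=0$, a normal mean and the logarithm of a gamma scale, are familiar from the theory of data-translated likelihoods \cite{BT,Kass}; compare also \cite{WL} on sequential procedures that reduce to a fixed sample size. A frequentist relative of our question is Anscombe's higher-order variance stabilization \cite{Anscombe}. The closest work in method is that of Bartlett et al.\ \cite{Bartlett}. They classify exponential families with horizon-independent optimal prediction by requiring successive coefficients of a Laplace expansion to be constant, and they treat truncated families by a boundary argument. We follow this strategy for a different functional, with the prior as a second unknown. We know of no earlier work that determines the possible rates of $\Delta u_n^2$ or proves a gap such as \eqref{eq:gap}.

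Section \ref{sec:examples} treats two concrete settings. The first is that of exponential families, including the extremal compound Poisson model, and the second is that of normal data with nuisance parameters. Section \ref{sec:generic} turns to general models and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:eps} applies it to the VPVC. Two Taylor expansions are deferred to the appendix.

\section{Models with a small variation of the posterior variance}
\label{sec:examples}

Throughout, smooth means $C^\infty$, and $\PP_\theta,\EE_\theta$ refer to sampling from $p(\xx_n|\theta)$.

\begin{definition}
We say that $u_n^2$ has \emph{exponent} $r$ if there are numbers $v_n$ such that $n^r(u_n^2-v_n)$ converges in law under $m(\xx_n)$ to a non-constant random variable $Y$. We say that it has exponent $r$ \emph{in $L^2$} if, in addition, the variables $n^{2r}(u_n^2-v_n)^2$ are uniformly integrable.
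\end{definition}

By considering the difference of two independent copies of $u_n^2$ we see that the exponent is unique. Fatou's lemma, applied to the square of this difference, gives
\begin{align}
\label{eq:Fatou}
\liminf_{n\to\infty}n^r\Delta u_n^2\geq\sd(Y)\in(0,\infty]\,.
\end{align}
For an exponent in $L^2$ we have $n^r\Delta u_n^2\to\sd(Y)<\infty$ and $n^r(\overline{u_n^2}-v_n)\to\EE[Y]$. Convergence in law under every $\PP_\theta$ implies convergence in law under $m(\xx_n)$ to the corresponding mixture, so we may compute limits for a fixed parameter.

\subsection{Single parameter: exponential families}
\label{subsec:exp}

Let $p(x|\eta)=\exp(\eta T(x)-\psi(\eta))$ with respect to some measure, where $T$ is not almost everywhere constant and $\eta$ ranges over an open interval. Primes denote derivatives in $\eta$. We put
\begin{align*}
g=\sqrt{\psi''}\,,\qquad \phi=\log g\,,\qquad \alpha_i=\frac{\phi^{(i)}}{g^i}\,,\qquad q=\alpha_1\,,
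\end{align*}
so that $2q$ is the skewness of $T$. The parameter of interest $\theta$ is defined by $\dd\theta/\dd\eta=g$ and has Fisher information $1$. The prior density of $\eta$ is $e^{f}$ with $f$ smooth, and we assume that $\theta$ has a finite second moment under the prior. Define
\begin{align}
\label{eq:B}
B_2=\frac{f''}{g^2}-\frac{q^2}{2}\,,\qquad
B_3=\frac{2\alpha_2^2-6q^2\alpha_2+3q^4}{12}\,.
\end{align}
A polynomial in $\alpha_1,\alpha_2,\ldots$ (or in $\phi',\phi'',\ldots$) is said to have weight $j$ if it is homogeneous of degree $j$ when its $i$-th variable is given degree $i$.

\begin{lemma}[Expansion]
\label{lem:expansion}
There is a polynomial $\mathcal P$ of weight $6$, independent of the model and the prior, such that with $B_4=\mathcal P(\alpha_1,\ldots,\alpha_6)$ the following limits hold almost surely for every true value $\eta$.
\begin{enumerate}
\item $n^2(u_n^2-n^{-1})\to B_2(\eta)$.
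\item If $B_2\equiv-n_0$ is constant and $N=n+n_0$, then $N^3(u_n^2-N^{-1})\to B_3(\eta)$.
\item If $B_3$ is constant as well, then $N^4(u_n^2-N^{-1}-B_3N^{-3})\to B_4(\eta)$.
\end{enumerate}
Moreover, for both roots $s=1\pm1/\sqrt3$ of $3s^2-6s+2$ we have
\begin{align}
\label{eq:value}
\mathcal P(0!\,s,1!\,s,\ldots,5!\,s)=\frac{s^2(1-s)}{36}\neq0\,.
\end{align}
\end{lemma}

\begin{proof}
For an arbitrary real $n_0$ write $f=w-n_0\psi$ and $N=n+n_0$. Denote two independent posterior draws of $\eta$ by $y+z$ and $y-z$. Then
\begin{align*}
u_n^2=\EE[D\,|\,\xx_n]\,,\qquad D=\tfrac12\big(\theta(y+z)-\theta(y-z)\big)^2\,.
\end{align*}
The data enter the joint density of $(y,z)$ only through the factor $\exp(2y\sum_iT(x_i))$. The conditional law of $z$ given $y$ therefore \emph{does not depend on the data}. Its density is proportional to $e^{-NJ+W}$, where
\begin{align*}
J=\psi(y+z)+\psi(y-z)-2\psi(y)\,,\qquad W=w(y+z)+w(y-z)-2w(y)\,.
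\end{align*}

We first localize. The log-likelihood divided by $n$ is concave and converges almost surely, locally uniformly, to a function with a strict maximum at the true $\eta$. As $\theta^2$ is integrable under the prior, the posterior integral of $1+\theta^2$ outside any neighborhood of $\eta$ is exponentially small. For small $\delta>0$ and $A=\{|y-\eta|\leq\delta,\,|z|\leq\delta\}$ we obtain
\begin{align}
\label{eq:local}
u_n^2=\EE[R_N(y)\,|\,A,\xx_n]+O(e^{-cn})\,,\qquad
R_N(y)=\frac{\int_{-\delta}^{\delta}D\,e^{-NJ+W}\dd z}{\int_{-\delta}^{\delta}e^{-NJ+W}\dd z}\,.
\end{align}
Let $\av{\cdot}$ denote the average over the interval between $y-z$ and $y+z$, and put $Q=\av g^2/\av{g^2}$. We have $D=2z^2\av g^2$, $\partial_zJ=2z\av{g^2}$ and $\partial_zW=2z\av{w''}$. Hence $D=zQ\,\partial_zJ$, and integration by parts gives
\begin{align}
\label{eq:H}
NR_N(y)=\frac{\int_{-\delta}^{\delta}H\,e^{-NJ+W}\dd z}{\int_{-\delta}^{\delta}e^{-NJ+W}\dd z}+O(e^{-cN})\,,\qquad H=\partial_z(zQ)+2z^2Q\av{w''}\,.
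\end{align}
The functions $J,W,H$ are smooth and even in $z$, and $J=g(y)^2z^2+O(z^4)$ is convex in $z$. Laplace's method yields, uniformly for $|y-\eta|\leq\delta$,
\begin{align}
\label{eq:Laplace}
R_N(y)=N^{-1}+b_2(y)N^{-2}+b_3(y)N^{-3}+b_4(y)N^{-4}+O(N^{-5})
\end{align}
with continuous $b_j$. Write $H_i$ for the coefficient of $z^{2i}$ in $H$. To leading order $z$ is centered normal with variance $1/(2Ng^2)$. So at any point $y$,
\begin{align}
\label{eq:first}
H_1=\dots=H_{i-1}=0\quad\Longrightarrow\quad b_{i+1}=\frac{(2i-1)!!\,H_i}{(2g^2)^i}\,.
\end{align}
If $b_2,\ldots,b_{j-1}$ are constant, then \eqref{eq:local}, \eqref{eq:Laplace} and the concentration of $y$ at $\eta$ show that $N^j(u_n^2-N^{-1}-\sum_{2\leq i<j}b_iN^{-i})\to b_j(\eta)$. It remains to identify the $b_j$.

By Appendix \ref{app} we have $H_1=2w''-\phi'^2$. Taking $n_0=0$ gives $b_2=B_2$, which is point 1. If $B_2$ is constant we take $n_0=-B_2$, so that $w''=\phi'^2/2$. In this case the appendix gives
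\begin{align}
\label{eq:H2}
H_1=0\,,\qquad H_2=\tfrac19\big(2\phi''^2-6\phi'^2\phi''+3\phi'^4\big)\,.
\end{align}
Thus $b_2=0$ and $b_3=B_3$, which is point 2.

Still for $w''=\phi'^2/2$, the coefficient of $z^{2i}$ in each of $J/(g(y)^2z^2)$, $W$ and $H$ is a universal polynomial of weight $2i$ in $\phi'(y),\phi''(y),\ldots$ Substituting $z=\xi\,(2Ng(y)^2)^{-1/2}$ in \eqref{eq:H} shows that $g^6b_4$ is a universal polynomial of weight $6$ in these derivatives. This defines $\mathcal P$ and proves point 3.

The computation of $b_4$ makes sense for any smooth positive $g$. We apply it to $g(t)=(1-t)^{-s}$ at $y=0$, where $\alpha_i=(i-1)!\,s$. By \eqref{eq:H2} and the appendix,
\begin{align}
\label{eq:H3}
\begin{aligned}
H_2&=\tfrac{s^2}{9}\,(3s^2-6s+2)\,,\\
H_3&=\tfrac{s^2}{135}\big[(3s^2-6s+2)(23+6s-11s^2)+2(1-s)\big]\,.
\end{aligned}
\end{align}
At a root of $3s^2-6s+2$ we get $b_4=\frac{15}{8}H_3$ from \eqref{eq:first}, which is \eqref{eq:value}.
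\end{proof}

A conjugate prior has $f''=-n_0g^2$ and thus $B_2=-n_0-q^2/2$. It leads to the exponent $2$ unless the skewness is constant. Larger exponents need other priors, as in the following example.

Fix $\kappa>0$. Let $x$ be the sum of a Poisson number, with mean $\lambda^{-\kappa}$, of independent gamma variables with shape $\kappa$ and rate $\lambda>0$. This Tweedie model \cite{Jorgensen} is an exponential family with $\eta=-\lambda$ and $\psi=\lambda^{-\kappa}$. Its parameter $\theta=2\sqrt{1+1/\kappa}\;\lambda^{-\kappa/2}$ is a multiple of the square root of the Poisson mean. We use the proper prior
\begin{align}
\label{eq:prior}
\pi(\lambda)\propto\lambda^{-\beta}\exp(-\lambda-\lambda^{-\kappa})\,,
\end{align}
under which $\lambda$ and $1/\lambda$ have moments of all orders.

\begin{lemma}[Compound Poisson data]
\label{lem:Tweedie}
For $(\kappa,\beta)$ equal to $(2,3)$, $(2,2)$ and $\big(\frac{2}{\sqrt3},\frac{2+\sqrt3}{3}\big)$, the posterior variance of $\theta$ has in $L^2$ the exponent $r=2$, $3$ and $4$, respectively.
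\end{lemma}

\begin{proof}
Put $s=1+\kappa/2$. Then $g=\sqrt{\kappa(\kappa+1)}\,\lambda^{-s}$ and $\alpha_i=(i-1)!\,s\,(\lambda g)^{-i}$. With the non-constant function $\omega=(\lambda g)^{-2}$ we find
\begin{align*}
B_2=-1+\big(\beta-\tfrac{s^2}{2}\big)\,\omega\,,\qquad B_3=\tfrac{s^2}{12}(3s^2-6s+2)\,\omega^2\,.
\end{align*}
In the first case $B_2$ is not constant. In the other two cases $\beta=s^2/2$. In the second $B_3$ is not constant, while in the third $B_3=0$ and $B_4=s^2(1-s)\omega^3/36$ by \eqref{eq:value}. Lemma \ref{lem:expansion} gives the three exponents.

For the uniform integrability we return to the two draws $y\pm z$, now with $n_0=1$ and without localization. Substitute $z=|y|t$ with $|t|<1$. Then $e^W=(1-t^2)^{-\beta}$, $J=\psi(y)J_1(t)$ and $D=\psi(y)D_1(t)$, where
\begin{align*}
J_1&=(1-t)^{-\kappa}+(1+t)^{-\kappa}-2\,,\\
D_1&=2(1+\tfrac1\kappa)\big((1-t)^{-\kappa/2}-(1+t)^{-\kappa/2}\big)^2\,.
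\end{align*}
This gives the exact formula $Nu_n^2=\EE[G(N\psi(y))\,|\,\xx_n]$ with
\begin{align*}
G(\nu)=\frac{\nu}{K(\nu)}\int_{-1}^1\frac{D_1e^{-\nu J_1}}{(1-t^2)^{\beta}}\,\dd t\,,\qquad K(\nu)=\int_{-1}^1\frac{e^{-\nu J_1}}{(1-t^2)^{\beta}}\,\dd t\,.
\end{align*}
As $\nu\to\infty$ the range $|t|>\delta$ contributes exponentially little, so \eqref{eq:Laplace} at $y=-1$ shows that $G(\nu)=1+O(\nu^{1-r})$.

Next consider $\nu\leq1$. Since $\beta>1$ and $J_1\asymp(1-|t|)^{-\kappa}$ near $\pm1$, we have $K(\nu)\asymp\nu^{-(\beta-1)/\kappa}$. The ratio $D_1/J_1$ extends continuously to $[-1,1]$, and $\nu J_1e^{-\nu J_1}\leq e^{-\nu J_1/2}$. Hence $G(\nu)\leq CK(\nu/2)/K(\nu)$ is bounded on $(0,1]$.

Together these bounds give $|G(\nu)-1|\leq C\nu^{1-r}$ for all $\nu>0$. Since $\kappa(r-1)\geq1$, convexity yields
\begin{align*}
N^r\,|u_n^2-N^{-1}|\leq C\,\EE\big[|y|^{\kappa(r-1)}\,\big|\,\xx_n\big]\leq C\,\EE\big[\lambda^{\kappa(r-1)}\,\big|\,\xx_n\big]\,.
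\end{align*}
By Jensen's inequality the right hand side is bounded in $L^4$ under $m(\xx_n)$.
\end{proof}

\subsection{Nuisance parameters: a vector of normal means}
\label{subsec:normal}

Now let the $x_i$ be normal in $\RR^d$ with identity covariance and mean $\theta=(\theta_1,\vartheta)$. Here $\vartheta=(\theta_2,\ldots,\theta_d)$ is a nuisance parameter and $u_n^2$ is the posterior variance of $\theta_1$. We will use that a probability density $e^{-U}$ on $\RR$, with $U''$ between two positive constants, satisfies
\begin{align}
\label{eq:BL}
1/\EE[U'']\leq\Var\leq\EE[1/U'']\,.
\end{align}
These are the inequalities of Cram\'er--Rao and Brascamp--Lieb \cite{BL}.

\begin{theorem}[Normal means]
\label{thm:normal}
Let the prior have density $e^f$, with $f$ smooth on $\RR^d$, and finite second moments. Then either $\Delta u_n^2=0$ for all $n$, or $u_n^2$ has an exponent $r\in\{2,3,\ldots,2d\}$ and consequently $\liminf_n n^{2d}\Delta u_n^2>0$. Each of these exponents occurs in $L^2$ for some prior.
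\end{theorem}

\begin{proof}
For a bounded sequence $\rho_n\geq0$ let $V_n(y)$ be the variance of $\theta_1$ under the density proportional to
\begin{align}
\label{eq:tilt}
\exp\big(f(\theta)-\tfrac{\rho_n}{2}\theta_1^2-\tfrac n2|\theta-y|^2\big)\,.
\end{align}
We show by induction on $d$ that either all $V_n$ are constant in $y$, or $n^r(V_n-v_n)$ converges locally uniformly to a continuous non-constant function, for some $r\in\{2,\ldots,2d\}$ and some numbers $v_n$. Taking $\rho_n=0$ and $y=\overline x$, the sample mean, then proves the first claim. In the Laplace approximations below the region $|\theta-y|>\delta$ is exponentially negligible by the moment assumption.

Expanding $f$ to second order at $y$ gives, locally uniformly,
\begin{align*}
V_n(y)=n^{-1}+\big(\partial_1^2f(y)-\rho_n\big)n^{-2}+O(n^{-5/2})\,.
\end{align*}
If $\partial_1^2f$ is not constant, then $r=2$. Otherwise $f=-\frac a2\theta_1^2+\theta_1h(\vartheta)+f(0,\vartheta)$, where $a>0$ by integrability. The function $h=a\,\EE_\pi[\theta_1|\vartheta]$ is smooth and square integrable under the prior. Put $A_n=n+a+\rho_n$. Under \eqref{eq:tilt} the law of $\theta_1$ given $\vartheta$ is normal with mean $(ny_1+h)/A_n$ and variance $1/A_n$, so that
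\begin{align}
\label{eq:step}
V_n(y)=A_n^{-1}+A_n^{-2}\,\Var(h)\,.
\end{align}
If $h$ is constant, and in particular if $d=1$, all $V_n$ are constant. In general $n\Var(h)\to|\nabla h(y_2,\ldots,y_d)|^2$ locally uniformly. So $r=3$ if $|\nabla h|$ is not constant.

There remains the case $|\nabla h|\equiv b>0$. It is well known that $h$ is then affine, and we recall why. Since $\nabla^2h\,\nabla h=0$, the gradient lines are straight. Thus $h(te)=h(0)+bt$ for $e=\nabla h(0)/b$ and all real $t$. The Lipschitz bound gives
\begin{align*}
t-|\vartheta-te|\leq\frac{h(\vartheta)-h(0)}{b}\leq|\vartheta+te|-t\,,
\end{align*}
and both sides tend to $e\cdot\vartheta$ as $t\to\infty$. After a rotation of $\vartheta$ we therefore have $h=h(0)+b\theta_2$.

Up to a constant, $\tilde f=f(0,\vartheta)+h^2/(2a)$ is the log-density of the marginal prior of $\vartheta$. The marginal of \eqref{eq:tilt} is proportional to
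\begin{align*}
\exp\Big(\tilde f-\tfrac12\big(a^{-1}-A_n^{-1}\big)h^2+\tfrac{ny_1}{A_n}h-\tfrac n2|\vartheta-(y_2,\ldots,y_d)|^2\Big)\,.
\end{align*}
This has the form \eqref{eq:tilt} in dimension $d-1$, with $\tilde\rho_n=b^2(a^{-1}-A_n^{-1})$ and a center $\tilde y=(y_2,\ldots,y_d)+O((1+|y_1|)/n)$. By \eqref{eq:step}, $V_n(y)=A_n^{-1}+b^2A_n^{-2}\,\tilde V_n(\tilde y)$. The induction hypothesis applies to $\tilde V_n$, and the exponent, if there is one, increases by $2$. This completes the induction.

To realize all exponents take, up to normalization,
\begin{align*}
f&=-\tfrac12\sum_{i<j}(\theta_i-\theta_{i+1})^2-\log\cosh\theta_j-\tfrac12\sum_{i\geq j}\theta_i^2 &&(1\leq j\leq d)\,,\\
f&=-\tfrac12\sum_{i<j}(\theta_i-\theta_{i+1})^2-\tfrac12(\theta_j-\sin\theta_{j+1})^2-\tfrac12\sum_{i>j}\theta_i^2 &&(1\leq j<d)\,.
\end{align*}
In both cases the reduction runs for $j-1$ steps, and we get $r=2j$ and $r=2j+1$, respectively.

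For the first prior, $u_n^2$ is a constant plus $c_n\Var(\theta_j|\xx_n)$ with $c_n\sim n^{2-2j}$. The marginal posterior of $\theta_j$ has $U''=n+O(1)$ uniformly, so \eqref{eq:BL} gives $|\Var(\theta_j|\xx_n)-n^{-1}|\leq Cn^{-2}$. For the second prior, $u_n^2$ is a constant plus $c_n\Var(\sin\theta_{j+1}|\xx_n)$ with $c_n\sim n^{-2j}$. Here $n\Var(\sin\theta_{j+1}|\xx_n)\leq\EE[n(\theta_{j+1}-\overline x_{j+1})^2|\xx_n]$, which is bounded in $L^4$. In both cases the exponent holds in $L^2$.
\end{proof}

\section{General models with a single parameter}
\label{sec:generic}

We return to a single parameter $\theta$, which ranges over an open interval $\Theta$, and drop the restriction to exponential families. Write $\ell(x,\theta)=\log p(x|\theta)$, let dots denote derivatives in $\theta$, and let $I_\theta$ be the Fisher information.

\begin{assumption}
\label{ass}
We assume the following.
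\begin{enumerate}
\item \emph{Smooth prior}: The density $\pi(\theta)$ is smooth and strictly positive on $\Theta$ and has a finite second moment.
\item \emph{Smooth model}: For every $x$ the function $\ell(x,\cdot)$ is finite and smooth, and $I_\theta>0$ on $\Theta$. Every point of $\Theta$ has a neighborhood $O$ and a function $M(x)\geq1$ such that $|\partial_\theta^j\ell|\leq M$ on $O$ for $1\leq j\leq4$ and $M(x)^2\sup_{t\in O}p(x|t)$ is integrable.
\item \emph{Testability}: For all $\theta\in\Theta$ and $\delta>0$ there is a uniformly consistent sequence of tests of $\theta$ against $\{t\in\Theta:|t-\theta|>\delta\}$.
\end{enumerate}
\end{assumption}

Point 3 is the usual testing condition of the Bernstein--von Mises theorem \cite[Chapter 10]{Vaart}. Points 2 and 3 hold for exponential families as in Section \ref{subsec:exp}, in any diffeomorphic parametrization. Unlike \cite{ME}, we do not assume any convergence in $L^2$.

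By point 2 we may differentiate under the integral, which gives $\EE_\theta[\dot\ell]=0$, $\EE_\theta[\ddot\ell]=-I_\theta$ and $\dot I_\theta=-\EE_\theta[\dddot\ell+\dot\ell\ddot\ell]$. Efron's curvature $\chi_\theta$ is defined by
\begin{align*}
c_\theta=\frac{\EE_\theta[\dot\ell\ddot\ell]}{I_\theta}\,,\qquad \zeta=\ddot\ell+I_\theta-c_\theta\dot\ell\,,\qquad \chi_\theta=\frac{\EE_\theta[\zeta^2]^{1/2}}{I_\theta}\,.
\end{align*}
The functions $I_\theta$, $c_\theta$ and $\chi_\theta$ are continuous. Whenever $I_\theta$ is constant we rescale $\theta$ so that $I\equiv1$. This only multiplies $u_n^2$ by a constant.

The first lemma is in essence contained in \cite{Johnson,Efron,EH}. We include a proof under our assumptions.

\begin{lemma}
\label{lem:curvature}
Under Assumption \ref{ass} we have $nu_n^2\to I_\theta^{-1}$ in $\PP_\theta$-probability. If $I\equiv1$, then $n^{3/2}(u_n^2-n^{-1})$ converges in law under $\PP_\theta$ to $\mathcal N(0,\chi_\theta^2)$. If moreover $\chi\equiv0$, then the model is of the form considered in Section \ref{subsec:exp}.
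\end{lemma}

\begin{proof}
Let $L_n(t)=\sum_i\ell(x_i,t)$ and fix a small $\delta>0$. A majority vote over blocks turns the tests of point 3 into tests $\varphi_n$ with exponentially small errors. By Fubini's theorem,
\begin{align*}
\EE_\theta\Big[(1-\varphi_n)\int_{|t-\theta|>\delta}(1+t^2)\,e^{L_n(t)-L_n(\theta)}\pi(t)\,\dd t\Big]\leq Ce^{-cn}\,.
\end{align*}
On $|t-\theta|\leq\delta$ the following holds with probability tending to one, by the law of large numbers. The first four derivatives of $L_n/n$ are bounded by a constant, $-\ddot L_n/n\geq I_\theta/2$, and $L_n$ has an interior maximum
\begin{align*}
\hat\theta=\theta+\dot L_n(\theta)/(nI_\theta)+o_P(n^{-1/2})\,.
\end{align*}
Put $\hat I=-\ddot L_n(\hat\theta)/n$ and $h=\sqrt n(t-\hat\theta)$. On this interval the posterior density, divided by its value at $\hat\theta$, is at most $Ce^{-I_\theta h^2/4}$ and equals
\begin{align*}
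\exp\big(-\hat Ih^2/2+n^{-1/2}(a_1h+a_3h^3)+O((1+h^4)/n)\big)
\end{align*}
with bounded $a_1,a_3$. We expand the exponential for $|h|\leq\log n$ and use the two tail bounds elsewhere. The term of order $n^{-1/2}$ is odd. So the second posterior moment of $h$ is $\hat I^{-1}+O_P(n^{-1})$, while the first is $O_P(n^{-1/2})$. Hence $nu_n^2=\hat I^{-1}+O_P(n^{-1})$, which proves the first claim.

If $I\equiv1$, then $\EE_\theta[\dddot\ell]=-c_\theta$. Expanding $\ddot L_n$ around $\theta$ gives $\hat I=1-\frac1n\sum_i\zeta(x_i,\theta)+o_P(n^{-1/2})$. The second claim follows from the central limit theorem.

If also $\chi\equiv0$, then outside a null set of $x$ we have $\ddot\ell=c_\theta\dot\ell-1$ for all rational $\theta$, and by continuity for all $\theta$. Fix $t_0\in\Theta$ and put $T(x)=\dot\ell(x,t_0)$ and $\eta(\theta)=\int_{t_0}^\theta\exp(\int_{t_0}^tc_u\,\dd u)\,\dd t$. Solving the linear equation gives $\ell(x,\theta)=\ell(x,t_0)+\eta T(x)-\psi(\eta)$ with a function $\psi$ that does not depend on $x$. Finally $1=I_\theta=\dot\eta^2\psi''$, so $\dd\theta/\dd\eta=g$.
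\end{proof}

For exponential families Lemma \ref{lem:expansion} takes over. The next lemma is the reason why the list of exponents ends at $4$.

\begin{lemma}
\label{lem:stop}
In the setting of Section \ref{subsec:exp}, if $B_3$ and $B_4$ are constant, then so is $q$.
\end{lemma}

\begin{proof}
Suppose that $q$ is not constant, and restrict to an interval on which $q\neq0$ and $\dot q\neq0$. From the definition of $\alpha_i$ we have
\begin{align}
\label{eq:recursion}
\alpha_{i+1}=\dot\alpha_i+iq\alpha_i\,.
\end{align}
With $\tau=\alpha_2/q^2$ this gives $\dot q=(\tau-1)q^2$. The constancy of $B_3$ reads
\begin{align}
\label{eq:integral}
q^4P(\tau)=C\,,\qquad P(\tau)=2\tau^2-6\tau+3\,.
\end{align}
Since $P(3/2)\neq0$ and $q^4$ is not constant, $\tau$ is not identically $3/2$. After shrinking the interval we may assume that $\tau\neq3/2$ throughout. Differentiating \eqref{eq:integral} yields
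\begin{align*}
\dot\tau=q\,S(\tau)\,,\qquad S(\tau)=-\frac{4(\tau-1)P(\tau)}{4\tau-6}\,.
\end{align*}
By \eqref{eq:recursion} and induction, $\alpha_i=q^iF_i(\tau)$, where
\begin{align*}
F_1=1\,,\qquad F_{i+1}=i\tau F_i+S\,\frac{\dd F_i}{\dd\tau}\,.
\end{align*}
Hence $B_4=q^6F(\tau)$ with $F=\mathcal P(F_1,\ldots,F_6)$. All these functions are rational and have no finite pole other than $3/2$.

Let $\tau_0$ be either root of $P$. Then $S(\tau_0)=0$, so $F_i(\tau_0)=(i-1)!\,\tau_0^{i-1}$. The number $s=1/\tau_0$ solves $3s^2-6s+2=0$, and $s^iF_i(\tau_0)=(i-1)!\,s$. By \eqref{eq:value} and homogeneity, $F(\tau_0)\neq0$.

If $C=0$, then $\tau$ is identically equal to a root of $P$. So $B_4$ is a non-zero multiple of $q^6$ and is not constant, a contradiction. If $C\neq0$, then $\tau$ is not constant by \eqref{eq:integral}. The identity
\begin{align*}
B_4^2\,P(\tau)^3=C^3F(\tau)^2
\end{align*}
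then holds for an interval of values of $\tau$, and therefore as an identity of rational functions. At $\tau_0$ its left hand side vanishes and its right hand side does not. This is again a contradiction.
\end{proof}

\begin{lemma}[The exceptional models]
\label{lem:exceptional}
In the setting of Section \ref{subsec:exp} let $B_2$ and $q$ be constant. Up to affine changes of $T$ and $\theta$, either $T$ is normal with mean $\theta$ and known variance, or $T$ is gamma distributed with rate $e^\theta$ and known shape. The prior has the conjugate form on $\Theta$. If $\Theta=\RR$, then $\Delta u_n^2=0$ for all $n$. Otherwise $\liminf_n n^{5/4}\Delta u_n^2>0$.
\end{lemma}

\begin{proof}
We have $(1/g)'=-q$ and $f''=(B_2+q^2/2)\psi''$. If $q=0$, then $\psi$ and $f$ are polynomials of degree at most two, which is the normal case. If $q\neq0$, then $\psi''=q^{-2}\lambda^{-2}$ with $\lambda=|\eta-\eta_\ast|$ for some $\eta_\ast$. An affine function of $T$ is then gamma distributed with shape $q^{-2}$ and rate $\lambda$. Up to a shift and a sign, $\theta=q^{-1}\log\lambda$, and the prior density of $\lambda$ is proportional to $\lambda^{a-1}e^{-b\lambda}$ for some $a,b$.

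Let $\Theta=\RR$. In the normal case the posterior is normal with a variance that is free of the data. In the gamma case the posterior of $\lambda$ is gamma with the fixed shape $a+nq^{-2}$. In both cases the data only translate the posterior of $\theta$, so $\Delta u_n^2=0$.

Now let $\Theta$ have a finite endpoint $\theta_\ast$. The formulas for the likelihood and the prior extend to all real $\theta$. In particular the prior density is bounded below near $\theta_\ast$. Uniformly for true values $\theta$ in a bounded set, the extended posterior is proper with probability tending to one, and its mode $\hat\theta$ satisfies $\hat\theta-\theta=O_P(n^{-1/2})$. The extended posterior is the law of $\hat\theta+\xi_n/\sqrt n$. Here the law of $\xi_n$ is free of the data and converges to $\mathcal N(0,1)$ in total variation, together with its second moment. The actual posterior is obtained by conditioning on $\Theta$.

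A standard normal variable conditioned on a half-line has variance less than $1$. So for every $K$ there is $c>0$ such that, for large $n$, the event $|\hat\theta-\theta_\ast|\leq Kn^{-1/2}$ implies $nu_n^2\leq1-2c$. If $K$ is large, this event has $\PP_\theta$-probability at least $1/2$ for all $\theta\in\Theta$ within $n^{-1/2}$ of $\theta_\ast$. Its probability under $m(\xx_n)$ is therefore at least $c'n^{-1/2}$. On the other hand $nu_n^2\geq1-c$ with probability tending to one, by Lemma \ref{lem:expansion}. Comparing two independent copies gives $\Var(nu_n^2)\geq(1-o(1))\,c^2c'n^{-1/2}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Five exponents and a gap]
\label{thm:main}
Let Assumption \ref{ass} hold. Unless the model is one of those in Lemma \ref{lem:exceptional}, $u_n^2$ has an exponent. It is given by the first row of the following table whose condition is met. There $\theta\sim\pi(\theta)$, $Z$ is an independent standard normal variable, and $I\equiv1$ from the second row on.
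\begin{center}
\begin{tabular}{lccc}
condition & $r$ & $v_n$ & $Y$\\ \hline
$I$ is not constant & $1$ & $0$ & $I_\theta^{-1}$\\
$\chi$ is not identically zero & $3/2$ & $n^{-1}$ & $\chi_\theta Z$\\
$B_2$ is not constant & $2$ & $n^{-1}$ & $B_2$\\
$B_3$ is not constant & $3$ & $(n-B_2)^{-1}$ & $B_3$\\
$q$ is not constant & $4$ & $(n-B_2)^{-1}+B_3(n-B_2)^{-3}$ & $B_4$
\end{tabular}
\end{center}
Each of the five exponents occurs in $L^2$. For all models, the exceptional ones included, either $\Delta u_n^2=0$ for every $n$ or $\liminf_n n^4\Delta u_n^2>0$. The power $4$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
The first two rows follow from Lemma \ref{lem:curvature}. If neither applies, the same lemma puts us in the setting of Section \ref{subsec:exp}. The remaining rows then follow from Lemma \ref{lem:expansion}, where in the last row $B_4$ is not constant by Lemma \ref{lem:stop}. Each $Y$ is non-constant because the functions involved are continuous and the prior density is positive. If no row applies, then $B_2$ and $q$ are constant and we are in Lemma \ref{lem:exceptional}. That lemma and \eqref{eq:Fatou} give the dichotomy.

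The exponents $2,3,4$ occur in $L^2$ by Lemma \ref{lem:Tweedie}, which also shows that the power $4$ is optimal. For the exponent $1$ take the example of \cite{ME}, a Poisson mean with a gamma prior. There $nu_n^2\leq\EE[\theta|\xx_n]$ is bounded in $L^4$.

For the exponent $3/2$ take a standard normal prior and $p(x|\theta)\propto e^{-V(x-\theta)}$ with $V(t)=t^2/2+\log\cosh t$. Assumption \ref{ass} holds, with tests based on the sample mean. The information is a constant $I\geq1$. By symmetry $c_\theta=0$, and $V''\in[1,2]$ is not constant, so $\chi_\theta>0$. The posterior density $e^{-U}$ has $U''(\theta)=1+\sum_iV''(x_i-\theta)\geq n$. By \eqref{eq:BL},
\begin{align*}
\big|u_n^2-(nI)^{-1}\big|\leq n^{-2}\,\EE\big[\,|U''(\theta)-nI|\,\big|\,\xx_n\big]\,.
\end{align*}
Under the joint law of $(\theta,\xx_n)$, the variable $U''(\theta)-nI-1$ is a sum of $n$ independent, bounded and centered terms. Hence $n^{3/2}(u_n^2-(nI)^{-1})$ is bounded in $L^4$.
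\end{proof}

\begin{remark}
For Poisson or Bernoulli data on the full parameter range the exponent is at most $2$, for every parametrization and prior that satisfy Assumption \ref{ass}. Indeed, $g\to0$ and $\phi'\to1/2$ as $\eta\to-\infty$. A constant $B_2$ would force $f''=B_2g^2+\phi'^2/2\to1/8$, and $e^f$ would not be integrable.
\end{remark}

The lower bounds on $\Delta u_n^2$ in Theorem \ref{thm:main} need nothing beyond Assumption \ref{ass}. For matching upper bounds we rely on uniform integrability. Some such condition is natural, since Lemma \ref{lem:exceptional} shows how rare samples near a boundary can dominate $\Delta u_n^2$.

\section{The VPVC for small $\eps$}
\label{sec:eps}

For the exponent $1$ it is shown in \cite{ME} that the margin $k\,\Delta u_n^2$ costs a number of additional observations of order $\eps^{-2}$. We now treat the other four exponents. Let $\Phi$ be the standard normal distribution function.

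\begin{corollary}
\label{cor:VPVC}
Let Assumption \ref{ass} hold with $I\equiv1$, let $u_n^2$ have exponent $r$ in $L^2$, and fix $k>0$ and a true value $\theta$.
\begin{enumerate}
\item If $r=3/2$, put $\overline\chi=\EE_\pi[\chi^2]^{1/2}$. Then $n_\eps-\widetilde n_\eps\sim k\overline\chi/\eps$ and
\begin{align*}
\lim_{\eps\to0}\PP_\theta\big(u_{n_\eps}^2<\eps^2\big)=\Phi\big(k\,\overline\chi/\chi_\theta\big)\,,
\end{align*}
where the right hand side is read as $1$ if $\chi_\theta=0$.
\item If $r=2$, then $n_\eps-\widetilde n_\eps$ stays bounded as $\eps\to0$. If $r\in\{3,4\}$, it is $0$ or $1$ for all small $\eps$. In all three cases $\PP_\theta(u_n^2\leq\overline{u_n^2}+k\,\Delta u_n^2)$ tends to $1$ for $k>k_\ast$ and to $0$ for $k<k_\ast$, where
\begin{align*}
k_\ast=\frac{B_r(\eta(\theta))-\EE_\pi[B_r]}{\sd_\pi(B_r)}\,.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
For every $k\geq0$ the left hand side of \eqref{eq:VPVC} is
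\begin{align}
\label{eq:tn}
t_n=v_n+n^{-r}\big(\EE[Y]+k\,\sd(Y)+o(1)\big)\,.
\end{align}
All $t_n$ are positive, so $n_\eps\to\infty$. By minimality, $1/t_{n_\eps-1}\leq\eps^{-2}<1/t_{n_\eps}$.

For $r=3/2$ we have $1/t_n=n-(k\overline\chi+o(1))\sqrt n$, and thus $n_\eps=\eps^{-2}+(k\overline\chi+o(1))\eps^{-1}$. Comparing with $k=0$ gives the first claim. It also follows that $n_\eps^{3/2}(\eps^2-n_\eps^{-1})\to k\overline\chi$, so Lemma \ref{lem:curvature} gives the success probability.

For $r=2$ we have $1/t_n=n+O(1)$, so $n_\eps=\eps^{-2}+O(1)$ for every $k\geq0$. For $r\geq3$ we have $1/t_n=n-B_2+o(1)$ for every $k\geq0$, so $0\leq n_\eps-\widetilde n_\eps\leq1+o(1)$. The threshold follows by comparing \eqref{eq:tn} with the limit $n^r(u_n^2-v_n)\to B_r(\eta(\theta))$ from Lemma \ref{lem:expansion}.
\end{proof}

The exponent $3/2$ is thus the only one for which the bound $\overline{u_n^2}+k\,\Delta u_n^2$ has no phase transition in $k$. There the variation of $u_n^2$ is sampling noise and persists when $\theta$ is fixed. For a location model $\chi_\theta$ is constant, and the limit in point 1 is $\Phi(k)$ regardless of the prior and the true value. The choice $k=2$ made in \cite{ME} then succeeds with asymptotic probability $97.7\%$.

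\section{Conclusions}

In a smooth model with a single parameter the posterior variance is either known exactly in advance, or its standard deviation is at least of order $n^{-4}$. The possible exponents are $1,\frac32,2,3,4$. Which one applies can be read off from the Fisher information, the statistical curvature, the skewness and the two expressions in \eqref{eq:B}, without computing a posterior. When the exponent holds in $L^2$ it also determines the cost of the VPVC, which ranges from a fixed fraction of the sample down to at most one observation.

For normal means every nuisance parameter adds two further exponents, so there is no gap that is uniform in the dimension. We do not know whether general smooth models with a fixed number $d\geq2$ of parameters have a largest exponent.

\begin{thebibliography}{99}

\bibitem{ME} J.~Martin and C.~Elster, ``The variation of the posterior variance and Bayesian sample size determination,'' arXiv:1907.12795, 2019.

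\bibitem{Johnson} R.~A. Johnson, ``Asymptotic expansions associated with posterior distributions,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~851--864, 1970.

\bibitem{CY} B.~Clarke and A.~Yuan, ``Closed form expressions for Bayesian sample size,'' \emph{Ann. Statist.}, vol.~34, pp.~1293--1330, 2006.

\bibitem{EH} B.~Efron and D.~V. Hinkley, ``Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information,'' \emph{Biometrika}, vol.~65, pp.~457--483, 1978.

\bibitem{Efron} B.~Efron, ``Defining the curvature of a statistical problem (with applications to second order efficiency),'' \emph{Ann. Statist.}, vol.~3, pp.~1189--1242, 1975.

\bibitem{BT} G.~E.~P. Box and G.~C. Tiao, \emph{Bayesian Inference in Statistical Analysis}. Addison-Wesley, 1973.

\bibitem{Kass} R.~E. Kass, ``Data-translated likelihood and Jeffreys's rules,'' \emph{Biometrika}, vol.~77, pp.~107--114, 1990.

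\bibitem{WL} P.~Whittle and R.~O.~D. Lane, ``A class of situations in which a sequential estimation procedure is non-sequential,'' \emph{Biometrika}, vol.~54, pp.~229--234, 1967.

\bibitem{Anscombe} F.~J. Anscombe, ``The transformation of Poisson, binomial and negative-binomial data,'' \emph{Biometrika}, vol.~35, pp.~246--254, 1948.

\bibitem{Bartlett} P.~Bartlett, P.~Gr\"unwald, P.~Harremo\"es, F.~Hedayati, and W.~Kot{\l}owski, ``Horizon-independent optimal prediction with log-loss in exponential families,'' in \emph{Conference on Learning Theory}, 2013. arXiv:1305.4324.

\bibitem{Jorgensen} B.~J{\o}rgensen, \emph{The Theory of Dispersion Models}. Chapman \& Hall, 1997.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.

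\bibitem{Vaart} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Taylor coefficients of $H$}
\label{app}

Write $Q=1+Q_1z^2+Q_2z^4+Q_3z^6+O(z^8)$, and let $a,b,c$ be the values of $\phi',\phi'',\phi'''$ at $y$. Then $g(y+t)/g(y)=1+g_1t+g_2t^2+g_3t^3+O(t^4)$ with
\begin{align*}
g_1=a\,,\qquad g_2=\frac{a^2+b}{2}\,,\qquad g_3=\frac{a^3+3ab+c}{6}\,.
\end{align*}
Odd powers of $t$ average to zero and $\av{t^{2j}}=z^{2j}/(2j+1)$. Since $Q$ is unchanged when $g$ is multiplied by a constant, we may take $g(y)=1$, and find
\begin{align*}
\av{g^2}-\av g^2&=\tfrac13g_1^2z^2+\big(\tfrac4{45}g_2^2+\tfrac25g_1g_3\big)z^4+O(z^6)\,,\\
\av{g^2}&=1+\tfrac13(g_1^2+2g_2)z^2+O(z^4)\,.
\end{align*}
Division gives
\begin{align*}
Q_1=-\frac{a^2}{3}\,,\qquad Q_2=\frac{6a^4-6a^2b-b^2-3ac}{45}\,.
\end{align*}
By \eqref{eq:H}, $H_1=3Q_1+2w''=2w''-a^2$. If $w''=\phi'^2/2$, then $2\av{w''}=a^2+\frac13(b^2+ac)z^2+O(z^4)$, and hence
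\begin{align*}
H_2=5Q_2+a^2Q_1+\frac{b^2+ac}{3}=\frac{2b^2-6a^2b+3a^4}{9}\,.
\end{align*}
This is \eqref{eq:H2}.

Now let $g(t)=(1-t)^{-s}$, $y=0$ and $w''=\phi'^2/2$. Then
\begin{align*}
\av g=\sum_{j\geq0}\frac{s(s+1)\cdots(s+2j-1)}{(2j+1)!}\,z^{2j}\,,\qquad 2\av{w''}=\frac{s^2}{1-z^2}\,,
\end{align*}
and $\av{g^2}$ is given by the same series with $2s$ in place of $s$. Comparing coefficients in $Q\av{g^2}=\av g^2$ yields
\begin{align*}
Q_1=-\frac{s^2}{3}\,,\qquad Q_2=\frac{s^2(6s^2-6s-7)}{45}\,,\\
Q_3=-\frac{s^2(51s^4-102s^3-77s^2+128s+87)}{945}\,.
\end{align*}
(As a check, $Q=(1+z^2/3)^{-1}$ for $s=-1$ and $Q=(1-z^2)/(1+z^2/3)$ for $s=2$, so that $Q_3=-1/27$ and $Q_3=-4/27$.) Therefore
\begin{align*}
H_3=7Q_3+s^2(1+Q_1+Q_2)=\frac{s^2}{135}\big(-33s^4+84s^3+11s^2-128s+48\big)\,.
\end{align*}
Dividing the quartic by $3s^2-6s+2$ leaves the quotient $23+6s-11s^2$ and the remainder $2(1-s)$. This is \eqref{eq:H3}.

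\end{document}
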